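# A short proof of the minimax lower bound for multi-response errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Wu stated a minimax lower bound of order $R_0\max\{d_1,d_2\}/n$ for estimating a $d_1\times d_2$ matrix of rank $R_0$ from $n$ samples with noisy covariates. We give a self-contained proof by one integration by parts, which bounds the mean of the *reciprocal* estimation error, followed by Markov's inequality. It uses no packing set, concentration inequality or information inequality. The printed statement is false in some regimes and needs correcting. For fixed variances, we determine the minimax rate on the original parameter set and recover the printed bound in every regime where it holds with constant probability. The same argument gives the printed rate, for all sample sizes, over all matrices of rank $R_0$. The constants are explicit, and the probability can be any number below one.

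**Keywords:** low-rank matrices; errors-in-variables models; lower bounds; Stiefel manifold; Hardy inequality

## 1. Introduction

Low rank is a standard assumption when many responses are regressed on many covariates. In the errors-in-variables version of this problem, one observes

$$Y=X\Theta^*+\epsilon,\qquad Z=X+W, \tag{1}$$

but not the covariate matrix $X$, and wishes to estimate the low-rank matrix $\Theta^*$. A minimax lower bound gives a level of error that no estimator can avoid.

For clean covariates, lower bounds under a rank constraint are well known; see Giraud [2] for multi-response regression and Koltchinskii *et al.* [3] for matrix completion. Loh and Wainwright [4] treated sparse vectors with corrupted covariates. Li and Wu [1] studied model (1) when the nonzero columns of $\Theta^*$ are orthonormal. They combine a concentration inequality, a Kullback–Leibler computation, a packing derived from the Grassmann manifold, and Fano's inequality.

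The difficulty lies in the orthonormality constraint, which the usual hypercubes of sign matrices do not satisfy. The established solution, used by Vu and Lei [5] and Cai *et al.* [6], applies Fano's inequality to a local packing obtained from the metric entropy of the Grassmann manifold [7]. It remains in current use [8]. Versions of Fano's inequality for continuous priors [9] replace the packing by a small-ball estimate for the prior.

The work closest in method to ours is that of Wahl [10,11], who replaced packings by inequalities of van Trees type [12] on the orthogonal group. The uniform prior and the infinitesimal rotations used below both appear in [11]. There, a reduction to equivariant estimators and an equivariant Cramér–Rao inequality bound the expected squared error for principal subspaces. Van Trees inequalities for other positive moments are also available [13]. However, a lower bound on a positive moment does not by itself give a lower bound with constant probability, which is what [1] asserts.

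In this paper we instead bound a negative moment from above. The tool is an $L^1$ Hardy inequality, the analogue for orthonormal frames of

$$(N-1)\int_{\mathbb R^N}\frac{p(x)}{|x-a|}\,dx\le\int_{\mathbb R^N}|\nabla p(x)|\,dx .$$

Proving such inequalities by integrating the Laplacian of a distance function by parts is classical [14,15]. Our contribution is to apply one to the likelihood. The left side then becomes the mean reciprocal error, and the right side the mean length of the score. No entropy or volume estimate is needed, nor any reduction to testing or to equivariant estimators, and the design enters only through its second moment. None of the results cited above is used in the proofs.

Section 2 describes the model and the statement of [1]. Section 3 proves the lower bound and then shows that the corrections to that statement are necessary. Section 4 concludes.

We use the following notation. For matrices of equal size, $\langle A,B\rangle=\operatorname{trace}(A^\top B)$ and $\|A\|_F^2=\langle A,A\rangle$. The $d\times d$ identity matrix is $\mathbb I_d$, with columns $e_1,\dots,e_d$. The Stiefel manifold is $\mathbb V_{d,r}=\{U\in\mathbb R^{d\times r}:U^\top U=\mathbb I_r\}$. Its uniform probability measure $\mu$ is invariant under $U\mapsto QU$ for every orthogonal $Q$. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries.

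## 2. Problem setup

As in [1], the matrices $X,W\in\mathbb R^{n\times d_1}$ and $\epsilon\in\mathbb R^{n\times d_2}$ in (1) are independent. Their entries are independent centered Gaussian variables with variances $\sigma_x^2$, $\sigma_w^2$ and $\sigma_\epsilon^2$, respectively. We assume that $\sigma_x>0$ and that $\sigma_w,\sigma_\epsilon$ are not both zero. Put

$$\sigma_z^2=\sigma_x^2+\sigma_w^2,\qquad \kappa=\frac{\sigma_z^2\sigma_\epsilon^2+\sigma_x^2\sigma_w^2}{\sigma_x^4},\qquad \kappa_0=\frac{\sigma_\epsilon^2}{\sigma_x^2}.$$

Let $R_0\le\min\{d_1,d_2\}$. The parameter set of [1] consists of the matrices $\Theta\in\mathbb R^{d_1\times d_2}$ with $\Theta^\top\Theta=\operatorname{diag}(\mathbb I_{R_0},0)$. This condition forces the last $d_2-R_0$ columns to vanish, so the set is

$$\mathbb V^{R_0}_{d_1,d_2}=\{(U\ \ 0):U\in\mathbb V_{d_1,R_0}\}. \tag{2}$$

For $s>0$, we also consider the set $\mathbb W_s$ of $d_1\times d_2$ matrices of rank $R_0$ whose nonzero singular values all equal $s$. Thus $\mathbb W_1$ is obtained from (2) by letting the row space be unknown.

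An estimator is a measurable function $\hat\Theta$ of $(Z,Y)$ with values in $\mathbb R^{d_1\times d_2}$. For a parameter set $\mathbb S$, we say that the minimax loss satisfies *$\mathcal M(\mathbb S)\ge b$ with probability at least $q$* if, for every estimator, there is a $\Theta^*\in\mathbb S$ with

$$\mathbb P_{\Theta^*}\big(\|\hat\Theta-\Theta^*\|_F^2\ge b\big)\ge q .$$

This is the standard meaning, and the one that the testing reduction in [1] addresses. The estimator must be chosen before the noise is drawn. Otherwise, for $n\ge d_1$, the function $y\mapsto(X^\top X)^{-1}X^\top(y-\epsilon)$ would have zero loss.

Theorem 1 of [1] asserts that there are universal constants $c_0,c_1>0$ such that, whenever $2\le R_0\le d_1-R_0$,

$$\mathcal M(\mathbb V^{R_0}_{d_1,d_2})\ge c_1R_0\frac{\max\{d_1,d_2\}}{n} \tag{3}$$

with probability at least $\frac12(1-2d_2e^{-c_0n})$.

**In this generality the assertion is false.** The set (2) is bounded, and increasing $d_2$ adds no unknown entries. Remark 1 gives counterexamples. It shows that $c_1$ must depend on the variances, and that (3) can hold with constant probability only if

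$$\max\{d_1,d_2\}\le K\min\{n,d_1\} \tag{4}$$

for a constant $K$. We prove (3) under exactly this condition, as a special case of a bound that does not need it.

## 3. Main results

The proof rests on two lemmas. The first is the Hardy inequality, and the second applies it to a Gaussian likelihood.

Fix $d\ge4$ and $2\le r\le d$, and put $m=(d-1)/2$, so that $mr\ge3$. Let $L$ range over the skew-symmetric matrices $(e_je_k^\top-e_ke_j^\top)/\sqrt2$ with $1\le j<k\le d$. They are orthonormal, and $L^2=-(e_je_j^\top+e_ke_k^\top)/2$. Hence

$$\sum_LL^2=-m\,\mathbb I_d,\qquad \sum_L\|LU\|_F^2=mr\quad\text{for }U\in\mathbb V_{d,r}. \tag{5}$$

For a smooth function $g$ on $\mathbb R^{d\times r}$, write

$$D_Lg(U)=\frac{d}{dt}\,g(e^{tL}U)\Big|_{t=0},\qquad |Dg|^2=\sum_L(D_Lg)^2 .$$

Since $e^{tL}$ is orthogonal, the invariance of $\mu$ gives $\int D_Lg\,d\mu=0$. Applied to a product, this is the integration by parts formula $\int g\,D_Lh\,d\mu=-\int h\,D_Lg\,d\mu$.

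**Lemma 1.** *For every $A\in\mathbb R^{d\times r}$ and every smooth $p\ge0$,*

$$(mr-1)\int\frac{p(U)}{\|U-A\|_F}\,d\mu(U)\le m\sqrt r\int p\,d\mu+\int|Dp|\,d\mu . \tag{6}$$

**Proof.** Let $\eta>0$ and $f(U)=(\|U-A\|_F^2+\eta)^{1/2}$. Differentiating $f^2$ and using $\langle U,LU\rangle=0$ gives

$$f\,D_Lf=\langle U-A,LU\rangle=-\langle A,LU\rangle. \tag{7}$$

The middle term equals $\langle(U-A)U^\top,L\rangle$, and on $\mathbb V_{d,r}$ we have $\|(U-A)U^\top\|_F=\|U-A\|_F\le f$. So $|Df|\le1$ there, by Bessel's inequality. Now apply $D_L$ to the two ends of (7) and sum over $L$. By (5), on $\mathbb V_{d,r}$,

$$|Df|^2+f\sum_LD_L^2f=m\langle A,U\rangle=mr-m\langle U-A,U\rangle\ge mr-m\sqrt r\,f .$$

Therefore $(mr-1)/f\le m\sqrt r+\sum_LD_L^2f$. Multiply by $p$ and integrate. The last term contributes

$$\sum_L\int p\,D_L^2f\,d\mu=-\int\sum_LD_Lp\,D_Lf\,d\mu\le\int|Dp|\,d\mu .$$

Letting $\eta\downarrow0$ gives (6) by monotone convergence. □

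**Lemma 2.** *Suppose that, under the parameter $U\in\mathbb V_{d,r}$, one observes a random element $\omega$ whose law does not depend on $U$, together with*

$$y=T(U)+G .$$

*Here $G$ is a standard Gaussian matrix independent of $\omega$, and $T$ is a linear map depending measurably on $\omega$. Assume that, for some $J>0$, $\mathbb E\|T(H)\|_F^2=J\|H\|_F^2$ for all $H\in\mathbb R^{d\times r}$. Then for every estimator $\hat U=\hat U(\omega,y)$ and every $\alpha\in(0,1)$, there is a $U\in\mathbb V_{d,r}$ with*

$$\mathbb P_U\Big(\|\hat U-U\|_F^2\ge\frac{\alpha^2}{16}\,r\min\Big\{1,\frac dJ\Big\}\Big)\ge1-\alpha .$$

**Proof.** Draw $U$ from $\mu$, independently of $(\omega,G)$. The density of $y$ given $(\omega,U)$ is $p(U)=\varphi(y-T(U))$, where $\varphi$ is the standard Gaussian density. Thus

$$D_Lp=p\,\langle y-T(U),T(LU)\rangle .$$

For each fixed $(\omega,y)$, apply Lemma 1 to this $p$ with $A=\hat U(\omega,y)$. Then integrate over $y$ and average over $\omega$. All integrands are nonnegative, so Tonelli's theorem gives

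$$(mr-1)\,\mathbb E\frac1{\|\hat U-U\|_F}\le m\sqrt r+\mathbb E\Big(\sum_L\langle G,T(LU)\rangle^2\Big)^{1/2}\le m\sqrt r+\sqrt{Jmr}.$$

The last step uses Jensen's inequality and (5). Put $\delta^2=r\min\{1,d/J\}$. Since $mr-1\ge\frac23mr$, $m\ge\frac38d$ and $\sqrt{8/3}\le\frac53$,

$$\mathbb E\frac1{\|\hat U-U\|_F}\le\frac{3}{2\sqrt r}\Big(1+\frac53\sqrt{\frac Jd}\Big)\le\frac4\delta .$$

Markov's inequality gives $\mathbb P(\|\hat U-U\|_F<\alpha\delta/4)\le\alpha$. This probability is an average over $U$, so the same bound holds for some fixed $U$. □

**Theorem 1.** *Let $2\le R_0\le d_1-R_0$ and $\alpha\in(0,1)$.*

(i) *With probability at least $1-\alpha$,*

$$\mathcal M(\mathbb V^{R_0}_{d_1,d_2})\ge\frac{\alpha^2}{16}\,R_0\min\Big\{1,\frac{\kappa d_1}{n}\Big\}. \tag{8}$$

*In particular, under (4), the bound (3) holds with $c_1=\min\{1,\kappa\}/(64K)$ and probability at least $1/2$.*

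(ii) *For every $s>0$, with probability at least $1-\alpha$,*

$$\mathcal M(\mathbb W_s)\ge\frac{\alpha^2}{16}\,R_0\min\Big\{s^2,\frac{\kappa_0\max\{d_1,d_2\}}{n}\Big\}. \tag{9}$$

*In particular, without assuming (4), with probability at least $1/2$,*

$$\mathcal M(\{\Theta:\operatorname{rank}\Theta=R_0\})\ge\frac{\kappa_0}{64}\,R_0\frac{\max\{d_1,d_2\}}{n}. \tag{10}$$

**Proof.** The hypothesis gives $d_1\ge4$. Both parts are instances of Lemma 2 with $r=R_0$.

(i) As in [1,4], we condition on $Z$. Put $a=\sigma_x^2/\sigma_z^2$. The Gaussian matrix $X-aZ$ is uncorrelated with $Z$, hence independent of it, and has independent entries of variance $\sigma_x^2\sigma_w^2/\sigma_z^2$. Let $\Theta^*=(U\ \ 0)$, and split $Y=(Y_1\ \ Y_2)$ and $\epsilon=(\epsilon_1\ \ \epsilon_2)$ in the same way. Then $Y_2=\epsilon_2$ and

$$Y_1=aZU+\big[(X-aZ)U+\epsilon_1\big]=aZU+\tau G,\qquad \tau^2=\frac{\sigma_x^2\sigma_w^2}{\sigma_z^2}+\sigma_\epsilon^2=\kappa a^2\sigma_z^2 . \tag{11}$$

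Because $U^\top U=\mathbb I_{R_0}$, the matrix $G$ is standard Gaussian. It is independent of $\omega=(Z,Y_2)$, whose law does not depend on $U$. So Lemma 2 applies with

$$d=d_1,\qquad y=Y_1/\tau,\qquad T(H)=aZH/\tau,\qquad J=na^2\sigma_z^2/\tau^2=n/\kappa .$$

Take $\hat U$ to be the first $R_0$ columns of $\hat\Theta$. Then $\|\hat\Theta-\Theta^*\|_F\ge\|\hat U-U\|_F$, which proves (8). To obtain (3), take $\alpha=1/2$ and combine (4) with $\min\{1,\kappa d_1/n\}\ge\min\{1,\kappa\}\min\{n,d_1\}/n$.

(ii) We may assume $\sigma_\epsilon>0$, since otherwise the bounds are zero. Let $d=\max\{d_1,d_2\}$. Define a linear isometry $\iota:\mathbb R^{d\times R_0}\to\mathbb R^{d_1\times d_2}$ by $\iota(H)=(H\ \ 0)$ if $d_1\ge d_2$, and by $\iota(H)=(H\ \ 0)^\top$ otherwise. Then $\Theta^*=s\,\iota(U)\in\mathbb W_s$ for every $U\in\mathbb V_{d,R_0}$. Apply Lemma 2 with

$$\omega=(X,W),\qquad y=Y/\sigma_\epsilon,\qquad T(H)=sX\iota(H)/\sigma_\epsilon,\qquad J=ns^2/\kappa_0 .$$

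Any estimator $\hat\Theta(Z,Y)$ is a function of $(\omega,y)$. Take $\hat U=\iota^*(\hat\Theta)/s$, where $\iota^*$ is the adjoint of $\iota$. Then $\|\hat\Theta-\Theta^*\|_F\ge s\|\hat U-U\|_F$, which proves (9). The choice $s^2=\kappa_0d/n$ and $\alpha=1/2$ gives (10). □

The proof of the lower bound is now complete. The next result serves only to show that Theorem 1(i) has the right order and that the corrections to (3) cannot be avoided.

**Proposition 1.** *There is an estimator such that, for every $\Theta^*\in\mathbb V^{R_0}_{d_1,d_2}$,*

$$\mathbb E\|\hat\Theta-\Theta^*\|_F^2\le R_0\min\Big\{1,\frac{(2+\kappa)d_1}{n}\Big\}.$$

**Proof.** The zero estimator has loss $R_0$. For the other bound, take $\hat\Theta=(\hat U\ \ 0)$ with $\hat U=Z^\top Y_1/(n\sigma_x^2)$. By (11), $\hat U$ is the average of $n$ independent copies of $B=h(U^\top h+\sqrt\kappa\,g)^\top$, where $h\in\mathbb R^{d_1}$ and $g\in\mathbb R^{R_0}$ are independent standard Gaussian vectors. We have $\mathbb EB=U$ and

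$$\mathbb E\|B\|_F^2=\mathbb E\big[\|h\|_2^2\,\|U^\top h\|_2^2\big]+\kappa d_1R_0=R_0(d_1+2)+\kappa d_1R_0 .$$

Hence $\mathbb E\|\hat U-U\|_F^2=R_0(d_1+1+\kappa d_1)/n\le R_0(2+\kappa)d_1/n$. Use whichever estimator has the smaller bound. □

**Remark 1.** (i) For fixed variances, Theorem 1(i) and Proposition 1 show that the minimax rate over $\mathbb V^{R_0}_{d_1,d_2}$ is $R_0\min\{1,d_1/n\}$.

(ii) Condition (4) is necessary. If (3) holds with probability at least $q>0$, then Proposition 1 and Markov's inequality give

$$q\,c_1\max\{d_1,d_2\}\le(2+\kappa)\min\{n,d_1\},$$

which is (4) with $K=(2+\kappa)/(qc_1)$. For example, (3) fails for large $n$ when $d_1=d_2=n^2$. It also fails when $d_1$ is fixed and $d_2=n$. In both cases the probability asserted in [1] tends to $1/2$.

(iii) Even under (4), $c_1$ must depend on the variances. Fix the dimensions and $n\ge d_1$. By (11), the estimator $a^{-1}(Z^\top Z)^{-1}Z^\top Y_1$ of $U$ has error $\sqrt\kappa\,(\bar Z^\top\bar Z)^{-1}\bar Z^\top G$, where $\bar Z=Z/\sigma_z$ is standard Gaussian. This tends to zero in probability, uniformly in $U$, as $\sigma_w,\sigma_\epsilon\to0$ with $\sigma_x$ fixed.

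(iv) The argument in [1] breaks down after its display (18b). There the constant $c_3$ is required to be at most a multiple of $1/(n(R_0+d_2))$, although it was already fixed as a universal constant in the bound on the mutual information.

## 4. Conclusion

One integration by parts on the Stiefel manifold bounds the mean reciprocal error of every estimator, and Markov's inequality turns this into a minimax lower bound in probability. For fixed variances, this proves the bound of Li and Wu in every regime where it holds with constant probability. It also gives the correct rate on their parameter set in the remaining regimes, and their stated rate over all matrices of rank $R_0$. In Lemma 2, the Gaussian assumption supplies only a smooth likelihood and the second moment of its score. The method may therefore be useful for other kinds of measurement error.
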